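\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thrm}{Theorem}
\newtheorem{corol}{Corollary}
\newcommand{\alg}[1]{\textnormal{\texttt{#1}}}
\newcommand{\cbook}{\mathcal{C}}
\newcommand{\mH}{\mathbf{H}}

\begin{document}

\title{Iterative Erasure Quantization Without Density Evolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Martinian and Yedidia showed that a binary linear code corrects a set of
erasures, optimally or iteratively, exactly when its dual quantizes, in the
same manner, every source with the complementary erasures. By importing
capacity achieving codes for the erasure channel, they obtained sparse codes
that approach the minimum rate for binary erasure quantization at zero
distortion. We give a short proof of the whole result, including the existence
of the codes. For any fixed gap to the minimum rate, the codes have bounded
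degrees, and iterative quantization of the memoryless source takes linear time
and succeeds with probability tending to one. The simplification lies in the
existence proof. We order the message bits by a depth-first search and take a
union bound over cycles. No density evolution, tree approximation,
concentration inequality or expansion argument is needed.
\end{abstract}

\section{Introduction}

Binary erasure quantization (BEQ) is the simplest lossy compression problem
for which codes on sparse graphs are known to reach the Shannon limit with an
iterative algorithm. The proof by Martinian and Yedidia \cite{MY} has two
parts. The first is a duality between quantizing with a generator matrix and
decoding on the binary erasure channel (BEC) with the same matrix as a parity
check matrix. The second is the existence of low density parity check (LDPC)
codes that approach the capacity of the BEC under iterative decoding. The first
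part is elementary linear algebra. Nearly all of the work is in the second,
which they quote from \cite{OS}.

It is worth recalling what that quotation involves. Luby, Mitzenmacher,
Shokrollahi and Spielman \cite{LMSS} tracked the decoder with differential
equations. The shortest proof we know uses the tree method of \cite{LMS}
instead (see \cite{Gur} for a survey). One shows that neighborhoods in the
random graph converge to a random tree, derives the density evolution recursion
on that tree, and checks with a power series that the recursion tends to zero.
This leaves a small fraction of the erasures, so one adds further checks and
proves an expansion property to remove them. Spatial coupling gives other
constructions, through a more elaborate form of density evolution \cite{Wal},
and recent work on optimal degrees also uses density evolution \cite{KU}. Polar
codes solve the BEQ problem too \cite{Kor}, but with a different algorithm that
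takes time $O(n\log n)$.

Our proof does not follow the decoder at all. Success depends only on whether
the rows of the matrix can be put in a suitable order, and we construct one by
depth-first search. The search can go wrong only by closing a cycle. The
expected number of such cycles decays geometrically with their length, and the
few short cycles in the graph can be removed beforehand.

We fix notation in Section~\ref{sec:model}. Section~\ref{sec:codes} states the
duality and existence theorems, explains the construction, and identifies the
ingredients taken from earlier work. Section~\ref{sec:remarks} contains some
closing remarks. All proofs are in Appendix~\ref{app:proofs}, and they use no
result from the references.

\section{Quantization Model}
\label{sec:model}

A source $\vec z\in\{0,1,*\}^n$ has independent samples. Each is the erasure
symbol $*$ with probability $e$ and a uniform bit otherwise. Put $p=1-e$, and
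let $E$ be the set of unerased positions, so that $E$ contains each position
independently with probability $p$. A binary word \emph{matches} $\vec z$, or
has zero distortion, if it agrees with $\vec z$ on $E$. The rate-distortion
function at zero distortion is $R_{\mathrm{BEQ}}(0)=p$.

Let $\mH$ be a binary matrix with $r$ rows and $n$ columns. It defines a pair
of dual codes
\[
\cbook=\{\vec x:\mH\vec x^{\,T}=0\},\qquad
\cbook^\perp=\{\vec w\mH:\vec w\in\mathbb F_2^r\}.
\]
A quantizer for $\cbook^\perp$ seeks an $r$-bit message $\vec w$ such that
$\vec w\mH$ matches $\vec z$. In the dual problem, a decoder must recover a
word of $\cbook$ whose entries in $E$ have been \emph{erased}. For random $E$
this is the BEC with erasure probability $p$.

The graph of $\mH$ joins row $i$ to column $j$ when $H_{ij}=1$. We write
$\|\mH\|$ for the number of ones in $\mH$, and $\mH_E$ for the submatrix formed
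by the columns in $E$.

\section{Codes For Erasure Quantization}
\label{sec:codes}

\subsection{Duality For Optimal Algorithms}

The first theorem is Theorem~2 of \cite{MY}. It follows from the familiar rank
criterion for erasure decoding (see, e.g., \cite{KK,RP}).

\begin{thrm}
\label{th:optimal}
For any $\mH$ and $E$, every word of $\cbook$ is determined by its entries
outside $E$ if and only if every source with unerased set $E$ is matched by a
word of $\cbook^\perp$.
\end{thrm}

\subsection{Duality For Iterative Algorithms}

Table~\ref{tab:algs} gives the two iterative algorithms of \cite{MY}, with
their common loop written once.

\begin{table}[htb]
\caption{Iterative decoding and quantization.\label{tab:algs}}
\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}\small
\alg{PEEL}: Start with the columns in $E$. While any remain, find a row $i$
with exactly one 1 in the remaining columns, say in column $j$. Record $(i,j)$
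and delete column $j$. If there is no such row, return FAIL.

\medskip
\alg{ERASURE-DECODE}: Run \alg{PEEL}. Whenever $(i,j)$ is recorded, solve
parity check $i$ for $x_j$.

\medskip
\alg{ERASURE-QUANTIZE}: Run \alg{PEEL}. Set $w_i$ arbitrarily for each
unrecorded row $i$. Then take the recorded pairs $(i,j)$ in reverse order,
choosing $w_i$ so that $(\vec w\mH)_j=z_j$.
\end{minipage}}
\end{center}
\end{table}

Call $E$ \emph{triangular} for $\mH$ if the columns in $E$ are nonzero and, for
some order of the rows, their last ones lie in distinct rows. If the message
bits are assigned in that order, then each unerased sample has a final bit of
its own with which it can be matched. The link between peeling and triangular
form is standard (see, e.g., \cite[Section~1.1]{Wal}). It gives Theorems~3--5
of \cite{MY} together.

\begin{thrm}
\label{th:iterative}
For any $\mH$ and $E$, and whichever rows \alg{PEEL} selects, each of
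\alg{ERASURE-DECODE} and \alg{ERASURE-QUANTIZE} succeeds if and only if $E$ is
triangular. On success the quantizer returns $\vec w$ such that $\vec w\mH$
matches $\vec z$. Quantization and reconstruction can be carried out in
$O(r+n+\|\mH\|)$ operations. If $\mH$ has no zero rows and its graph has
maximum degree $d$, this is $O(nd)$.
\end{thrm}

The set $E$ has the same distribution in the two problems, and the rates of
dual codes add up to one. Hence we have the following Corollary.

\begin{corol}
Suppose that a sequence of binary linear codes has rate tending to $1-p$, and
that optimal (resp.\ iterative) decoding on the BEC with erasure probability
$p$ determines the codeword with probability tending to one. Then the duals
have rate tending to $R_{\mathrm{BEQ}}(0)$ for $e=1-p$, and optimal (resp.\
iterative) quantization has zero distortion with probability tending to one.
\end{corol}

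\subsection{Sparse Codes Approaching The Minimum Rate}

It remains to find sparse matrices with barely more than $pn$ rows for which a
random $E$ is usually triangular.

\begin{thrm}
\label{th:exist}
Fix $e\in[0,1]$ and $\epsilon\in(0,1/2]$. For all large $n$ there is a matrix
$\mH$ with $n$ columns, at most $(1-e+\epsilon)n$ rows,
$O(n\log(1/\epsilon))$ ones, and degrees bounded in terms of $\epsilon$ alone,
for which \alg{ERASURE-QUANTIZE} achieves zero distortion with probability
tending to one as $n\to\infty$.
\end{thrm}

Regard column $j$ as a set $S_j\subseteq\{1,\dots,m\}$ of rows, where $m$ is a
little larger than $pn$. We list the rows one at a time. When a column in $E$
has just one unlisted row left, it tries to claim that row as its last.
Table~\ref{tab:order} handles these claims depth first.

\begin{table}[htb]
\caption{Ordering the rows by depth-first search.\label{tab:order}}
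\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}\small
\alg{ORDER}$(E)$: Start with an empty list. For $v=1,\dots,m$, call
\alg{VISIT}$(v)$ if $v$ is unlisted.

\medskip
\alg{VISIT}$(v)$:
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Append $v$ to the list.
\item Let $J_v$ be the set of $j\in E$ such that $v\in S_j$ and exactly one row
of $S_j$ is now unlisted. For each such $j$, call that row $b_j$ and put
$a_j=v$.
\item For each $j\in J_v$ in increasing order: if $b_j$ is still unlisted, call
\alg{VISIT}$(b_j)$, and otherwise declare $j$ \emph{late}.
\end{enumerate}
\end{minipage}}
\end{center}
\end{table}

A column is late only if the search has reached its last row by another path,
and so has closed a cycle. We choose the column weights so that, in any fixed
order, a given row is second to last in a given column with probability at most
$1/m$. Each further step along the path then contributes a factor $pn/m<1$ to a
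union bound. The search is used only in the proof, and the quantizer remains
that of Table~\ref{tab:algs}.

The ingredients have a history. The weight distribution $1/(d(d-1))$ is the
heavy tail distribution of \cite{LMSS}. Its property just quoted is the uniform
release time behind Luby's ideal soliton distribution \cite{LT}, which is the
closest antecedent of our argument. A related exchange of rows and columns
appears, for density evolution, in \cite{PS}. The search is a form of unit
clause propagation \cite{CF}. Such propagation has been studied on random
hypergraphs by Darling and Norris \cite{DN}, and for the BEQ problem, through
density evolution, by Wang and He \cite{WH}. Removing short cycles from a
random graph goes back to Erd\H{o}s \cite{Erd}. What we have not seen elsewhere
is the union bound that combines these ideas into a proof of
Theorem~\ref{th:exist}.

Letting $\epsilon$ decrease sufficiently slowly with $n$ gives the final
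Corollary of \cite{MY}.

\begin{corol}
For every $e$ and every function $\omega(n)\to\infty$, there are linear codes
of rate at most $R_{\mathrm{BEQ}}(0)+o(1)$ for which iterative quantization has
zero distortion with probability tending to one, and for which quantization and
reconstruction take time $O(n\,\omega(n))$.
\end{corol}

\section{Concluding Remarks}
\label{sec:remarks}

Since success is a property of row orders, we were free to build the order in
the direction opposite to peeling. In that direction a column has no influence
until only one of its rows is left, and this independence is what lets a union
bound reach the Shannon limit. By Theorem~\ref{th:iterative}, the same matrices
define LDPC codes that approach the capacity of the BEC with vanishing block
erasure probability. Our bound $O(\epsilon^{-4})$ on the largest row weight is
far from the best known \cite{KU}, but the running time
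$O(n\log(1/\epsilon))$ does not depend on it. We have not discussed the
separate negative result of \cite{MY} on LDPC codes used directly as
quantizers, which plays no part in the results above.

\appendix
\section{Proofs}
\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{th:optimal}]
The first condition says that no nonzero word of $\cbook$ is supported in $E$,
that is, the columns of $\mH_E$ are independent. The second says that the rows
of $\mH_E$ span $\mathbb F_2^E$. Both mean that $\mH_E$ has rank $|E|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:iterative}]
Suppose $E$ is triangular, and order the rows accordingly. For any nonempty
subset of $E$, the last row that meets the subset meets it in exactly one
column. So \alg{PEEL} cannot fail.

Conversely, suppose \alg{PEEL} succeeds. List the unrecorded rows first, and
then the recorded rows in reverse order. If $(i,j)$ is recorded, every row
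recorded earlier is zero in column $j$, since that column was still present at
the time. Hence the last one of column $j$ is in row $i$, and $E$ is
triangular. The quantizer assigns the bits in this same order. So $w_i$ is the
last bit to affect position $j$, and the output matches $z_j$.

For the running time, keep a count of the remaining ones in each row, and a
stack of the rows whose count has reached one. Skip a row if its count is zero
when it is popped. Each row enters the stack at most once, and each 1 of $\mH$
is examined a bounded number of times in peeling, assigning $\vec w$, and
computing $\vec w\mH$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exist}]
Put $\delta=\epsilon/14$, $K=\lceil1/\delta\rceil$,
$m=\lceil(p+\delta)n\rceil$ and $c=p/(p+\delta)<1$. Then $pn/m\le c$ and
$n/m\le K$. Take $n$ large enough that $m\ge K$.

\medskip\noindent\emph{Random columns.}
Choose $S_1,\dots,S_n\subseteq\{1,\dots,m\}$ independently of each other and of
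$E$. For each $2\le d\le K$, with probability $1/(d(d-1))$ the set $S_j$ is a
uniformly random $d$-set. With the remaining probability $1/K$ it is empty. For
distinct rows $a$ and $b$,
\begin{equation}
\label{eq:pair}
\Pr[a,b\in S_j]=\sum_{d=2}^K\frac1{d(d-1)}\cdot\frac{d(d-1)}{m(m-1)}
\le\frac K{m^2}.
\end{equation}
Also, for any fixed order of the rows and any row $a$,
\begin{equation}
\label{eq:second}
\Pr[a\text{ is the second to last row of }S_j]\le\frac1m.
\end{equation}
To see this, let $x_1,\dots,x_m$ be a uniformly random permutation of the rows.
Let $B_d$ be the event that $x_1=a$ and that $x_d$ is the first term which is
later than $a$ in the fixed order. Equivalently, $a$ is second to last in the
uniform $d$-set $\{x_1,\dots,x_d\}$, and the last two rows of this set are
$x_1$ and $x_d$ respectively. Given the set, the latter has probability
$1/(d(d-1))$. So the left side of \eqref{eq:second} equals
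$\sum_{d=2}^K\Pr[B_d]$. The events $B_d$ are disjoint and imply $x_1=a$, which
proves \eqref{eq:second}.

\medskip\noindent\emph{A late column closes a cycle.}
Run \alg{ORDER}$(E)$. Each nonempty column $j\in E$ belongs to exactly one
$J_v$, and $a_j,b_j$ are its second to last and last rows in the resulting
order. Those columns that are not late have distinct last rows, because each
calls \alg{VISIT}$(b_j)$ and no row is visited twice.

Call a sequence $j_1,\dots,j_\ell$ of distinct nonempty columns in $E$ a
\emph{chain} if $\ell=1$, or if
\[
a_{j_2}=a_{j_1}\qquad\text{and}\qquad
a_{j_i}=b_{j_{i-1}}\quad(3\le i\le\ell).
\]
Call the chain \emph{closed} if $\ell\ge2$ and $b_{j_\ell}=b_{j_1}$. The
columns of a closed chain form a cycle in the graph, through the distinct rows
$a_{j_2},\dots,a_{j_\ell},b_{j_\ell}$. If $j_1$ is late, then $b_{j_1}$ was
visited inside the call \alg{VISIT}$(a_{j_1})$, before the turn of $j_1$. The
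columns $j_2,\dots,j_\ell$ that made the nested calls leading from $a_{j_1}$ to
$b_{j_1}$ therefore complete a closed chain.

\medskip\noindent\emph{Long closed chains are unlikely.}
Fix $E$ and distinct $j_1,\dots,j_\ell\in E$ with $\ell\ge2$, and put
$E'=E\setminus\{j_\ell\}$. Suppose the sequence is a chain. Column $j_\ell$ has
no effect on the search until $a_{j_\ell}$ has been listed. So \alg{ORDER}$(E)$
and \alg{ORDER}$(E')$ agree up to and including $a_{j_\ell}$. This common
initial segment contains every $a_{j_i}$, and hence all rows of each $S_{j_i}$
except possibly the last. Thus each $S_{j_i}$, including $S_{j_\ell}$, has the
same second to last and last rows in both orders. In particular,
$j_1,\dots,j_{\ell-1}$ is a chain for $E'$.

Now condition on all columns other than $S_{j_\ell}$. This fixes
\alg{ORDER}$(E')$, and determines whether $j_1,\dots,j_{\ell-1}$ is a chain for
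$E'$. To extend that chain, $S_{j_\ell}$ must have a prescribed second to last
row in this fixed order, which has probability at most $1/m$ by
\eqref{eq:second}. To extend and close it, $S_{j_\ell}$ must contain two
prescribed distinct rows, which has probability at most $K/m^2$ by
\eqref{eq:pair}. By induction on $\ell$, for every $E$ the sequence is a chain
with probability at most $m^{-(\ell-1)}$, and a closed chain with probability
at most $m^{-(\ell-2)}\cdot K/m^2=Km^{-\ell}$.

There are at most $n^\ell$ sequences, and each lies in the random set $E$ with
probability $p^\ell$. With $g=\lceil\sqrt{\ln n}\,\rceil$ we obtain
\begin{equation}
\label{eq:long}
\Pr[\text{some closed chain has more than $g$ columns}]
\le\sum_{\ell>g}K\Bigl(\frac{pn}m\Bigr)^{\ell}\le\frac{Kc^g}{1-c}
\longrightarrow0.
\end{equation}

\medskip\noindent\emph{The matrix.}
Call a column \emph{bad} if it is empty, or lies on a cycle with at most $g$
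columns, or meets at least $K^4$ other columns. This does not depend on $E$.
The expected number of columns of the first kind is $n/K$. By \eqref{eq:pair},
the expected number of the second kind is at most
\[
\sum_{\ell=2}^g(nm)^\ell(K/m^2)^\ell\le gK^{2g}=o(n).
\]
A column meets at most $nK^2/m\le K^3$ others on average, so by Markov's
inequality the expected number of the third kind is at most $n/K$. For large
$n$ the total is at most $3\delta n$.

Form $\mH$ from $S_1,\dots,S_n$ by replacing each bad column with a single 1 in
a new row of its own. Then column weights are at most $K$ and row weights are
at most $K^4$. Outside the event in \eqref{eq:long}, every late column is bad.
In that case, list the original rows as \alg{ORDER}$(E)$ did for the original
columns, and put the new rows at the end. The good columns in $E$ keep their
distinct last rows and each bad column has its own, so $E$ is triangular for
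$\mH$.

Finally, consider three functions of $S_1,\dots,S_n$: the number of bad
columns, $\|\mH\|$, and the probability over $E$ that $E$ is not triangular.
The mean of $|S_j|$ is $\sum_{d=2}^K1/(d-1)\le1+\ln K$, so their expectations
are at most $3\delta n$, $n(2+\ln K)$ and $Kc^g/(1-c)$. Each exceeds four times
its bound with probability at most $1/4$, so for some choice of the columns
none does. That matrix has at most $m+12\delta n\le(p+\epsilon)n$ rows for
large $n$, and $O(n\log(1/\epsilon))$ ones. By Theorem~\ref{th:iterative},
\alg{ERASURE-QUANTIZE} achieves zero distortion with probability at least
$1-4Kc^g/(1-c)$, which tends to one.
\end{proof}

\end{document}
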